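\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Area}{\mathrm{Area}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{A Factor-by-Factor Proof of the Entanglement Area Law\\
for Shallow and Deep Neural Network States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Jia, Wei, Wu, Guo and Guo that all R\'enyi entropies of local quasi-product states and of local deep Boltzmann machine states obey an area law.
The Schmidt rank of a pointwise product is at most the product of the Schmidt ranks, so the area law only has to be checked for a single local factor, where it is immediate.
No boundary layer, separating set or tensor network is constructed.
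By a separate and longer argument we also find the optimal coefficient on periodic lattices. For connected clusters of at most $K$ particles with $p$ levels each, it is $(K-1)\log p$, in every dimension and for regions of every shape.
\end{abstract}
\maketitle

\section{Introduction}

A many-body state obeys an area law when the entanglement between a region and its complement is bounded by a constant times the size of the boundary of the region \cite{Eisert}. For a variational family of states, such a law tells us which states the family cannot represent. The question therefore arose soon after Carleo and Troyer proposed neural networks as wave functions \cite{Carleo}.

Deng, Li and Das Sarma proved an area law for short-range restricted Boltzmann machine (RBM) states \cite{Deng}. Jia, Wei, Wu, Guo and Guo proved it for all local quasi-product states and for local deep Boltzmann machine (DBM) states (Theorems 1 and 2 of Ref.~\cite{Jia}). Their first proof sorts the clusters into three classes and the particles into four regions. Their second divides the visible and deep layers into six regions each, and the middle layer into three. More recent bounds concern other resources, such as the number or the degree of the nonlinearities \cite{Paul,Wang}.

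Two shorter routes are known. Quasi-product states are the correlator product states of Changlani \emph{et al.}, who already noted that the local ones obey an area law \cite{Changlani}. One may convert these states, or Boltzmann machines, into tensor networks and count the bonds that cross the cut \cite{Chen,Clark,Li}. The shortest argument known to us is that of Chen, Cheng, Xie, Wang and Xiang (Sec.~II of Ref.~\cite{Chen}). It is stated for Boltzmann machines but applies equally to quasi-product states. One finds a set of units that separates the two sides, checks that the state factorizes once these units are frozen, sums over the frozen values, and estimates the size of the set.

In this work we avoid both the conversion and the freezing by reducing the theorem to the case of \emph{one factor}. The tool is the classical inequality for the rank of an entrywise (Hadamard) product of matrices \cite{Horn}, which has been used in entanglement theory before \cite{Lami} and also underlies bond counting. Its one-sentence proof is included below. We claim no novelty for the inequality or for the area law, only for the economy of applying the one directly to the other.

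Section~\ref{sec:shallow} treats quasi-product states and shallow networks, and Sec.~\ref{sec:deep} treats deep networks. This completes the proof of the two theorems of Ref.~\cite{Jia}. Section~\ref{sec:sharp}, on which those proofs do not depend, goes further and determines the best coefficient on periodic lattices. The last section compares the arguments.

\section{Area law for local quasi-product states and shallow neural network states}
\label{sec:shallow}

\subsection{Quasi-product states and their rank}

Let the particles be the vertices of a finite graph $\mathcal{S}$, the lattice, and let each spin $s_u$ take at most $p$ values. For $\A\subseteq\mathcal{S}$, the boundary $\partial\A$ consists of the particles of $\A$ with a neighbor in $\A^c$, and $\Area(\A)=|\partial\A|$. Fix a locality radius $\varepsilon$. Let $B_u$ be the ball of radius $\varepsilon$ about $u$ in the graph distance, and put
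\[
\kappa=\max_u|B_u| .
\]
Every ball is connected, and $v\in B_u$ if and only if $u\in B_v$.

Following Ref.~\cite{Jia}, a \emph{$K$-local quasi-product state} is a nonzero state with amplitudes
\begin{equation}
\Psi(s)=\prod_{i=1}^{M}\Phi_i(s_{\mathcal{C}_i}),
\end{equation}
where each cluster $\mathcal{C}_i$ has at most $K$ particles and lies in some ball $B_u$. The $\Phi_i$ are arbitrary complex functions and may have zeros. The number of clusters and their overlaps are unrestricted.

Given $\A$, write $\rk F$ for the least number $m$ of terms in an expression
\begin{equation}\label{eq:rank}
F(s)=\sum_{j=1}^{m}f_j(s_{\A})\,g_j(s_{\A^c}).
\end{equation}
This is the rank of $F$ as a matrix with rows $s_\A$ and columns $s_{\A^c}$, that is, its Schmidt rank. The normalized reduced state $\rho_\A\propto\Psi\Psi^\dagger$ has $\rk\Psi$ nonzero eigenvalues. The R\'enyi entropy $S_\alpha(\A)=(1-\alpha)^{-1}\log\mathrm{Tr}\rho_\A^\alpha$, defined by limits at $\alpha=0,1,\infty$, is largest for a flat spectrum. Thus
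\begin{equation}\label{eq:renyi}
S_\alpha(\A)\le S_0(\A)=\log\rk\Psi,\qquad 0\le\alpha\le\infty .
\end{equation}

\begin{example}
A graph state has one factor $(-1)^{s_us_v}$ for each edge, with $s_u\in\{0,1\}$. The factor has rank two if the edge crosses the cut and rank one otherwise.
\end{example}

\subsection{Shallow networks}

In a local RBM, each hidden neuron is joined only to visible neurons in one ball. Summing over the hidden values $\pm1$ gives
\[
\Psi(s)=\prod_u e^{a_us_u}\prod_j 2\cosh\Big(b_j+\sum_uW_{uj}s_u\Big),
\]
which is a local quasi-product state. A local feed-forward state is the product of the outputs of a network with a fixed number $D$ of layers of connections, each of range $\varepsilon$. Every output depends only on a ball of radius $D\varepsilon$, so this too is a local quasi-product state.

\subsection{The area law}

\begin{thm}\label{thm:shallow}
For every $K$-local quasi-product state, every region $\A$ and every $\alpha\in[0,\infty]$,
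\[
S_\alpha(\A)\le\zeta\,\Area(\A),\qquad \zeta=\kappa^2\log p .
\]
\end{thm}

\begin{proof}
Collect the factors by ball, so that $\Psi=\prod_uF_u$ with $F_u$ a function of the spins in $B_u$. Each $F_u$ has rank at most $p^\kappa$: use one term of Eq.~\eqref{eq:rank} for each configuration of $B_u$. It has rank one if $B_u$ misses $\partial\A$, because the connected set $B_u$ then lies on one side of the cut. Each boundary particle lies in at most $\kappa$ balls, so at most $\kappa\,\Area(\A)$ of the $F_u$ have rank above one.

Multiplying out two sums of the form \eqref{eq:rank} shows that $\rk(FG)\le\rk F\cdot\rk G$ for the pointwise product $FG$. Hence
\begin{align*}
S_\alpha(\A)\le\log\rk\Psi&\le\sum_u\log\rk F_u\\
&\le\kappa\,\Area(\A)\cdot\kappa\log p .\qedhere
\end{align*}
\end{proof}

This is Theorem 1 of Ref.~\cite{Jia}, with an explicit coefficient and no condition on the shape or connectedness of $\A$. The coefficient does not depend on the system size, on $M$, on the functions $\Phi_i$, on $\A$ or on $\alpha$. As in that paper, the lattice, the local dimension and the meaning of ``local'' are regarded as fixed when it is written $\zeta(K)$. If locality is specified by $K$ alone, by asking the clusters to be connected, take $\varepsilon=K-1$. Then $\kappa\le(z+1)^{K-1}$ on a lattice of maximal coordination number $z$. If $K$ is the number of sites available to a neuron in its neighborhood, as in Fig.~2 of Ref.~\cite{Jia}, then $\kappa=K$ and $\zeta(K)=K^2\log p$ on every lattice.

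The square is only a convenience. Assign each ball that meets $\partial\A$ to one of its boundary particles, and multiply the $F_u$ assigned to the same particle before taking ranks. This replaces $\kappa^2$ by the largest size of a ball of radius $2\varepsilon$, which is also what a direct count of the boundary layer of Ref.~\cite{Jia} gives.

\section{Entanglement of deep neural network states}
\label{sec:deep}

Consider a Boltzmann machine with at most $n$ binary neurons at each lattice site, one of them visible. It is \emph{local} if connected neurons sit at sites at distance at most $\varepsilon$. With $x=(\mathbf{v},\mathbf{h})$ listing the visible and hidden values, its state is
\begin{gather*}
\Psi(\mathbf{v})=\sum_{\mathbf{h}}\widetilde\Psi(\mathbf{v},\mathbf{h}),\\
\widetilde\Psi(x)=\prod_ie^{a_ix_i}\prod_{\langle ij\rangle}e^{W_{ij}x_ix_j}.
\end{gather*}
The weights and biases are arbitrary complex numbers, and we assume $\Psi\neq0$. The $K$-local DBM of Ref.~\cite{Jia} has two hidden layers, each a copy of the lattice, so it is the case $n=3$. We allow any number of layers, and also connections within a layer.

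\subsection{The area law}

\begin{thm}\label{thm:deep}
For every local Boltzmann machine state, every region $\A$ and every $\alpha\in[0,\infty]$,
\[
S_\alpha(\A)\le(n\kappa^2\log2)\,\Area(\A).
\]
\end{thm}

\begin{proof}
Regard the neurons at a site as one particle with at most $2^n$ values. Then $\widetilde\Psi$ is a local quasi-product state, and Theorem~\ref{thm:shallow} with $\alpha=0$ bounds $\log\rk\widetilde\Psi$ by the right-hand side. Summing a term $f(\mathbf{v}_\A,\mathbf{h}_\A)\,g(\mathbf{v}_{\A^c},\mathbf{h}_{\A^c})$ over $\mathbf{h}$ leaves it a product, so $\rk\Psi\le\rk\widetilde\Psi$. Now apply Eq.~\eqref{eq:renyi}.
\end{proof}

\subsection{Dependence on the depth}

The linear growth with the number of layers cannot be avoided.

\begin{example}
Take the chain $-D,\dots,D$ with $D$ hidden layers above the visible layer $0$, and let $\A=\{u\le0\}$, so that $\Area(\A)=1$. For each $j=1,\dots,D$, join the neurons at site $u$ and layer $j-|u|$, for $u=-j,\dots,j$, into a path. These $D$ paths are disjoint and have range $\varepsilon=1$. With neuron values $0,1$, zero biases and all weights $\log2$,
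\[
\Psi(\mathbf{v})\propto\prod_{j=1}^{D}\big(T^{2j}\big)_{v_{-j}v_j},
\qquad T=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
Since $T$ is invertible, $S_0(\A)=D\log2$.
\end{example}

\section{The optimal coefficient on periodic lattices}
\label{sec:sharp}

One may ask for more than Theorem~\ref{thm:shallow}, namely a coefficient that is linear in the range and does not depend on the dimension. Counting a boundary layer cannot give this for all regions. In $d$ dimensions, a layer of thickness $r$ contains of order $r^d\,\Area(\A)$ sites when $\A^c$ is a single site. Here we return to the freezing argument of Chen \emph{et al.} \cite{Chen} and choose the frozen set by a method from additive combinatorics. The step that moves a minimum barrier to the two ends is due to Pl\"unnecke \cite{Plunnecke}. We follow the treatment of Petridis (Lemma 3.3 of Ref.~\cite{Petridis}) and prove the case we need.

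By a \emph{periodic lattice} we mean a finite abelian group $\mathcal{S}$ with a set of steps $E=-E$ containing $0$. Write $x\sim y$ if $y-x\in E$, and let distinct sites with $x\sim y$ be neighbors. Hypercubic and triangular lattices with periodic boundary conditions are examples.

\begin{thm}\label{thm:sharp}
On a periodic lattice, consider a quasi-product state in which any two particles of a cluster are at distance at most $r$, where $r\ge1$ is an integer. For every region $\A$ and every $\alpha\in[0,\infty]$,
\begin{equation}\label{eq:sharp}
S_\alpha(\A)\le(r\log p)\,\Area(\A).
\end{equation}
In particular, $\zeta(K)=(K-1)\log p$ is valid for connected clusters of at most $K\ge2$ particles. Both coefficients are attained on hypercubic lattices of every dimension.
\end{thm}

\begin{proof}
A \emph{crossing} is a sequence $x_0\sim x_1\sim\dots\sim x_r$ with $x_0\in\A$ and $x_r\in\A^c$. A \emph{barrier} is a list $(Z_0,\dots,Z_r)$ of sets of sites such that every crossing has $x_t\in Z_t$ for some $t$. Its size is $\sum_t|Z_t|$. The list $(\partial\A,\dots,\partial\A,\emptyset)$ is a barrier of size $r\,\Area(\A)$. Choose a barrier of least size and, among these, one with $\sum_{t<r}t|Z_t|$ least. We claim that $Z_t=\emptyset$ for $0<t<r$.

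Suppose that $Y=Z_t$ is nonempty for such a $t$. Call a crossing \emph{free} if $x_{t'}\notin Z_{t'}$ for all $t'\ne t$. A free crossing must have $x_t\in Y$. Let $L$ and $R$ be the sets of positions of free crossings at times $t-1$ and $t+1$. Splicing the beginning of one free crossing to the end of another shows that
\begin{equation}\label{eq:splice}
x\in L,\quad w\in R,\quad x\sim y\sim w\quad\Longrightarrow\quad y\in Y .
\end{equation}

For $X\subseteq Y$, let $L(X)$ be the set of $x\in L$ with $x\sim y$ for some $y\in X$. Removing $X$ from $Z_t$ and adding $L(X)$ to $Z_{t-1}$ gives another barrier, so $|L(X)|\ge|X|$. By Hall's marriage theorem \cite{Hall}, these inequalities yield an injection $\lambda:Y\to L$ with $\lambda(y)\sim y$ for all $y$.

Let $e(P,Q)$ count the pairs $(x,y)\in P\times Q$ with $x\sim y$. If $y\in Y$, $w\in R$ and $y\sim w$, then $y'=\lambda(y)+w-y$ satisfies $\lambda(y)\sim y'\sim w$, so $y'\in Y$ by Eq.~\eqref{eq:splice}. The map $(y,w)\mapsto(\lambda(y),y')$ is injective. Therefore
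\begin{equation}\label{eq:count}
e(Y,R)\le e(\lambda(Y),Y)\le e(L,Y).
\end{equation}
So far only minimality of the size has been used. The same argument with $L$ and $R$ interchanged, and $t+1$ in place of $t-1$, gives $e(L,Y)\le e(Y,R)$. Thus equality holds throughout Eq.~\eqref{eq:count}. Every $x\in L$ has $x\sim y$ for some $y\in Y$, so $L=\lambda(Y)$ and $|L|=|Y|$. Emptying $Z_t$ and adding $L$ to $Z_{t-1}$ now preserves the size and lowers the second minimized sum by $|Y|$. This contradiction proves the claim.

Put $Z=Z_0\cup Z_r$, so that $|Z|\le r\,\Area(\A)$. Any $x\in\A$ and $y\in\A^c$ in a common cluster are the ends of a crossing, so one of them lies in $Z$. Once the spins in $Z$ are fixed, each factor therefore depends on one side of the cut only. Hence every term of $\Psi(s)=\sum_\sigma\delta_{s_Z,\sigma}\Psi(s)$ has rank at most one, and $\rk\Psi\le p^{|Z|}$. With Eq.~\eqref{eq:renyi} this proves Eq.~\eqref{eq:sharp}. A connected cluster of at most $K$ particles has diameter at most $K-1$, which gives the second assertion.

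For equality, take a hypercubic torus of side at least $4r$, and let $\A$ be the slab whose first coordinate $j$ satisfies $1\le j\le2r$. On each line in the first direction, pair site $j$ with $j-r$ for $1\le j\le r$, and with $j+r$ for $r<j\le2r$. Give each pair $\{u,v\}$ the factor $\delta_{s_u,s_v}$, regarded as a function on the segment of $K=r+1$ sites joining $u$ to $v$, and let all other factors be $1$. This produces $r\,\Area(\A)$ disjoint maximally entangled pairs across the cut, each contributing $\log p$ to every $S_\alpha$.
\end{proof}

For an RBM of range $\varepsilon$ we have $r=2\varepsilon$, and Eq.~\eqref{eq:sharp} gives the coefficient $2\varepsilon\log2$. This is the value stated in Ref.~\cite{Deng}, obtained here for regions of any shape without an estimate of a boundary layer. Using Theorem~\ref{thm:sharp} in the proof of Theorem~\ref{thm:deep} gives the coefficient $n\varepsilon\log2$ for deep machines on periodic lattices.

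\section{Conclusion and discussion}

The area law for local quasi-product states holds because $\log\rk$ is subadditive under pointwise products and vanishes on factors that miss the boundary. Deep Boltzmann machines need one more remark: summing over hidden neurons does not increase the rank.

Compared with Refs.~\cite{Deng,Jia}, this removes the subdivisions of the system and the separate construction for deep networks. Compared with the tensor-network route, it removes the conversion. Compared with Ref.~\cite{Chen}, the saving is smaller, since that argument is already short. It consists in never choosing a separating set, conditioning on it, or verifying a factorization of the whole state. Separating sets remain the better tool for sharp constants, as Sec.~\ref{sec:sharp} shows. The proof given there uses the commutativity of lattice translations, and we have not determined the optimal coefficient on general graphs.

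\end{document}
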